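\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\sdn}{{\Downarrow}}

\begin{document}
\title{A Complete Classification of Feedforward Connectomes\\ of Spiking Neurons by Computational Repertoire}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connectome records which neurons are connected, but not how they respond. Ramaswamy and Banerjee asked which computations the wiring alone rules out. They found that in their abstract model of a spiking neuron, a network of depth two can imitate any feedforward network. They left open what must be assumed for the rest of the wiring to matter, and what exactly a given architecture can compute. We answer both questions after adding two properties to their model: spike times have a small jitter, and a neuron recovers monotonically from its latest spike. We prove that an architecture $H$ can perform every task that an architecture $G$ can if and only if $H$ \emph{unfolds} $G$. This graph-theoretic condition says that $H$ contains $G$, except that neurons may be duplicated and synapses replaced by paths. One task attached to $G$ detects the condition, against networks of any size and depth using any code. It follows that the repertoire of an architecture determines its wiring up to synapses that shortcut existing paths, that the depth and size hierarchies are strict, and that comparing two connectomes is NP-complete. Nothing changes if all neurons obey the Spike Response Model with smooth excitatory synapses. If either added property is removed, the collapse to depth at most two returns.
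\end{abstract}

\section{Introduction}
It is much easier to obtain the wiring diagram of a piece of nervous tissue than the response properties of all its neurons. One would therefore like to know what a wiring diagram implies by itself. \citet{RB} gave this question a mathematical form. They described a spiking neuron by a few axioms, and asked what a feedforward architecture fails to compute under every choice of neurons obeying them. They exhibited such \emph{connectomic constraints} for two classes of architectures. They also proved that their axioms allow two neurons to reproduce any feedforward network. They concluded that more must be assumed before the deeper structure of a connectome can matter, and suggested noise, smoothness and Dale's principle as candidates. As a further goal they named an exact description of what each particular architecture can compute. Two questions thus remain. (1) Which properties of neurons make the whole of the wiring matter? (2) Once it does, exactly which differences between two wiring diagrams are differences in what they can compute?

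We answer both questions for feedforward networks that process streams of symbols. Two properties are needed together: imprecise spike times, and monotone recovery after a spike. With them, the lasting memory of a neuron is the position of one pointer on a finite circular dial. This gives an exact description of the repertoire of every architecture (Theorem~\ref{thm:dial}). Our main result (Theorem~\ref{thm:main}) then decides every comparison between architectures. An architecture can do everything that another can only if it can copy the other neuron by neuron. As a consequence, the repertoire determines the number of neurons and, for each pair of neurons, whether one is upstream of the other. It determines nothing more.

The difficulty is that a network need not imitate another by copying it. It may store its memory in coded form, as in network coding \citep{ACLY}. For example, of three neurons that hold $x$, $y$ and $x+y$ modulo $N$, any two determine both $x$ and $y$. Three copies, each of $x$ or of $y$, cannot achieve this. A network may also reassign the roles of its neurons while it runs. We construct a task, which mixes counting with rounding at many scales, on which neither device helps.

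\citet{R19} continued the programme of connectomic constraints with hierarchies and lower bounds. \citet{HTKS} prove representation theorems and size bounds for integrate-and-fire networks, and show in their model that one hidden layer does not always suffice. The closest results in method apply the cascade theory of \citet{KR} to other networks. \citet{KnR} identify the regular languages of certain recurrent neural cascades, and \citet{SKRC} determine which groups a diagonal state-space model with a given number of layers can track. These results concern whole model classes, or parameters such as depth and size. Individual small recurrent circuits have been studied computationally by \citet{TS} and \citet{Deh}. We know of no earlier criterion that compares the repertoires of two arbitrary feedforward wiring diagrams of such neurons.

Several ingredients are known. Firing maps of integrate-and-fire neurons have long been treated as circle maps \citep{KHR,Bre}. Groups of orientation-preserving maps of a finite cycle are cyclic \citep{CH}, and noise reduces analog machines to finite automata \citep{MO}. Our task is built on the generalized wreath products of \citet{BPRS}. Lemma~\ref{lem:conj} combines the computation of a conjunction from two coprime moduli \citep{BST} with words like those in picture-hanging puzzles \citep{Dem}. Our neurons detect patterns by delays and coincidence, as in \citet{Hop}.

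\section{Notation and Preliminaries}
Time runs forward, and we fix an absolute refractory period $\alpha>0$. A \emph{spike-train} is a set of times that is bounded below and whose elements are at least $\alpha$ apart. At time $t$, a spike at $s<t$ has \emph{age} $t-s$.

An \emph{architecture} of order $m$ is a finite directed acyclic graph. Its sources are $m$ numbered \emph{input lines}, and its other vertices are \emph{neurons}. Every vertex has a path to a designated output neuron. For an architecture $G$ we write $o_G$ for the output neuron and $|G|$ for the number of neurons. Architectures that we compare always have the same order.

For neurons $u\ne v$ we write $u<v$ if there is a path from $u$ to $v$. The set of input lines with a path to $v$ is $\In(v)$. The \emph{depth} is the largest number of neurons in a chain of $<$. A \emph{down-set} is a set of neurons that contains $u$ whenever it contains some $v>u$. Two examples are
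\[
\dn v=\{u:u\le v\},\qquad \sdn v=\{u:u<v\}.
\]
Elements of groups and semigroups act on the right, so $\gamma\gamma'$ means $\gamma$ followed by $\gamma'$.

\section{The Neuron Model}\label{sec:model}
We keep the abstract neuron of \citet{RB}. In particular, a neuron may perform an arbitrary computation on its recent input, so our negative results hold however elaborate its dendrites may be.

\subsection{Properties}
We add the following two properties.
\begin{enumerate}
\item \emph{Monotone recovery.} The effect of a neuron's own past spikes is summarized by the age of the latest one, and an older spike inhibits no more than a younger one. The original model asks only that past spikes inhibit. Appendix A lists standard models that have the stronger property, and some that do not.
\item \emph{Jitter.} A spike may be emitted up to $\varepsilon$ later than the time at which threshold is reached. A network has to work for some $\varepsilon>0$, which may be as small as its designer likes.
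\end{enumerate}

\begin{definition}[Neuron]
A \emph{neuron} is given by numbers $\Upsilon>0$, $\rho\ge\alpha$, $\tau>0$ and a bounded function $P(\chi;x_0)\le\tau$. Here $\chi$ lists, for each presynaptic vertex, the ages of its spikes that lie in $(0,\Upsilon)$, and $x_0$ lists the ages of the neuron's own spikes that lie in $(0,\rho)$. We require:
\begin{enumerate}
\item $P(\chi;x_0)<\tau$ if $x_0$ contains an age less than $\alpha$;
\item $P(\chi;x_0)\le P(\chi;\emptyset)$;
\item $P=0$ if all the lists are empty.
\end{enumerate}
The neuron has \emph{monotone recovery} if $P$ depends on $x_0$ only through $a=\min(x_0\cup\{\rho\})$ and is non-decreasing in $a$.
\end{definition}

A \emph{network} is an architecture with a neuron placed at each non-input vertex. Except in Section~\ref{sec:limits}, all neurons have monotone recovery. A neuron is \emph{simple} if it obeys the Spike Response Model SRM$_0$ \citep{GK} in the form
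\[
P=\min\Big\{\tau,\ \eta(a)+\sum_u\sum_{s\in\chi_u}K_u(s)\Big\}.
\]
Here $\eta$ is smooth and increasing with $\eta(\rho)=0$, and the kernels $K_u$ are smooth, non-negative and compactly supported in $(0,\Upsilon)$.

\begin{definition}[Run]
Given input spike-trains, an \emph{$\varepsilon$-run} assigns a spike-train $s_1<s_2<\cdots$ to each neuron, subject to the following rule. Put $s_0=-\infty$. Let $\theta_i$ be the infimum of the times after $s_{i-1}$ at which $P=\tau$, where $P$ is evaluated on the presynaptic trains and on $s_1,\dots,s_{i-1}$. If there is no such time, the train ends. Otherwise $s_i\in[\theta_i,\theta_i+\varepsilon]$.
\end{definition}

\section{Feedforward Networks as Stream Processors}
With jitter, an input no longer determines the exact output spike-train. We therefore describe a computation by the symbols that the spikes carry, and leave the code free.

\begin{definition}[Task and code]
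A \emph{task} is a function $f:\Sigma^+\to\Omega$, where $\Sigma=\Sigma_1\times\dots\times\Sigma_m$ and all alphabets are finite. Elements of $\Sigma$ are \emph{letters}. A \emph{code} consists of a frame length $T$, a fixed finite set of input spikes at negative times, a spike pattern in $[0,T)$ for each line $i$ and each symbol of $\Sigma_i$, and an arbitrary \emph{decoder} from spike patterns in $[0,T)$ to $\Omega$. A word is presented by placing the patterns of its $n$th letter in the $n$th frame $[(n-1)T,nT)$. Each line must then carry a spike-train.
\end{definition}

\begin{definition}[Repertoire]
A network \emph{performs} $f$ if there are a code and an $\varepsilon>0$ with the following property. For every word $w$ of every length $n$, and every $\varepsilon$-run on $w$, the spikes of the output neuron in the $n$th frame decode to $f(w)$. The \emph{repertoire} $\Rep(G)$ is the set of tasks performed by networks with architecture $G$.
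\end{definition}

If $f\notin\Rep(H)$, then $H$ cannot reliably effect any spike-train transformation that encodes $f$, at any speed. On the other hand, $f\in\Rep(H)$ allows $H$ to choose long frames. It is this freedom that lets a relay stand in for a direct synapse.

\section{Dial Cascades}
Picture the age of a neuron's latest spike as a pointer on a dial. The pointer advances with time, and a spike carries it past the end of the dial to the beginning. Suppose two copies of the neuron receive the same input. By monotone recovery, if the copy with the younger spike fires, so does the other. Pointers can therefore merge, but cannot overtake one another.

A \emph{dial map} of $\mathbb Z/N\mathbb Z$ is a map induced by a non-decreasing $F:\mathbb Z\to\mathbb Z$ with $F(x+N)=F(x)+N$. We call $F$ a \emph{lift} of the map. Compositions of dial maps are dial maps.

\begin{definition}[Dial cascade]
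A \emph{dial cascade} on $G$ with look-back $k\ge0$ gives each neuron $v$ a position $x_v(n)\in\mathbb Z/N_v\mathbb Z$ at the start of step $n$. We put $x_v(n)=0$ for $n\le1$, and all symbols at steps $n\le0$ are blank. The \emph{context} $c_v(n)$ consists of the symbols on the lines $\In(v)$ and the positions of the neurons in $\sdn v$, at steps $n-k,\dots,n$. Each context $c$ of $v$ has a dial map $F_{v,c}$, and
\[
x_v(n+1)=F_{v,c_v(n)}\big(x_v(n)\big)\qquad(n\ge1).
\]
The output at step $n$ is a fixed function of $c_{o_G}(n)$ and $x_{o_G}(n)$.
\end{definition}

\begin{theorem}\label{thm:dial}
A task belongs to $\Rep(G)$ if and only if it is computed by a dial cascade on $G$. In that case it is performed by a network of simple neurons with architecture $G$.
\end{theorem}

\begin{proof}[Proof sketch]
One of the permitted runs delays every spike to the next point of a fine grid, and this run is a dial cascade. Conversely, a simple neuron can use the times of at most three spikes per frame to announce its position, relay its context and apply a dial map. The full proof is in Appendix B.
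\end{proof}

Thus, once our two properties are assumed, neither smoothness nor Dale's principle restricts the repertoire any further.

\section{Transformational Complexity}
We now compare architectures. There is an obvious way for $H$ to imitate $G$. Each neuron of $H$ plays the part of at most one neuron of $G$, and must hear from everything that its original hears from.

\begin{definition}[Unfolding]
$H$ \emph{unfolds} $G$ if some neurons $h$ of $H$ can each be given one label $\varphi(h)$, a neuron of $G$, so that:
\begin{enumerate}
\item[(U1)] $\varphi(o_H)=o_G$;
\item[(U2)] if $\varphi(h)=g$, then $\In(g)\subseteq\In(h)$;
\item[(U3)] if $\varphi(h)=g$ and $g'<g$, then $\varphi(h')=g'$ for some $h'<h$.
\end{enumerate}
\end{definition}

For example, with one input line, a chain of three neurons unfolds the architecture in which two unconnected neurons feed the output, but not conversely. Labels may repeat, so an architecture is also unfolded by the tree obtained by duplicating its shared neurons. The main theorem says that this obvious way is the only way.

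\begin{theorem}\label{thm:main}
For every architecture $G$ there is a task $f_G\in\Rep(G)$ such that the following are equivalent for every architecture $H$:
\begin{enumerate}
\item[(i)] $H$ unfolds $G$;
\item[(ii)] $\Rep(G)\subseteq\Rep(H)$;
\item[(iii)] $f_G\in\Rep(H)$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:proof}. Since $f_G$ does not depend on $H$, the theorem also settles comparisons between infinite classes, which are the subject of transformational complexity in \citet{RB}.

\begin{corollary}
Let $\mathcal A\subseteq\mathcal B$ be classes of architectures. Some member of $\mathcal B$ performs a task that no member of $\mathcal A$ performs if and only if some member of $\mathcal B$ is unfolded by no member of $\mathcal A$.
\end{corollary}

\begin{proof}
If no member of $\mathcal A$ unfolds $G\in\mathcal B$, then $f_G$ is such a task. Otherwise every repertoire of $\mathcal B$ is contained in one of $\mathcal A$.
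\end{proof}

\section{Complexity results}
The first consequence is that no amount of width makes up for a missing layer, and no rewiring makes up for a missing neuron.

\begin{corollary}\label{cor:hier}
Every network that performs $f_G$ has at least as many neurons as $G$ and at least the depth of $G$.
\end{corollary}

\begin{proof}
By (U1) and (U3), every neuron of $G$ occurs as a label. Applying (U3) repeatedly turns a longest chain of $G$ into a chain of $H$.
\end{proof}

Next, the repertoire remembers the wiring.

\begin{corollary}
$\Rep(G)=\Rep(H)$ if and only if some bijection between the vertices of $G$ and $H$ fixes the input lines and preserves, in both directions, the existence of a path from one vertex to another.
\end{corollary}

\begin{proof}
Such a bijection is a labelling in both directions. Conversely, suppose each architecture unfolds the other. Then $|G|=|H|$ by Corollary~\ref{cor:hier}, so the labelling $\varphi$ of $H$ is a bijection. By (U2) and (U3), $\varphi^{-1}$ sends pairs of vertices joined by a path to pairs joined by a path. By symmetry, $G$ and $H$ have equally many such pairs. Hence $\varphi$ preserves them too.
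\end{proof}

In particular, if deleting the synapse from $u$ to $v$ leaves an architecture, the deletion shrinks the repertoire exactly when no other path leads from $u$ to $v$.

\begin{theorem}
Deciding whether $\Rep(G)\subseteq\Rep(H)$ is NP-complete, even for architectures of depth three.
\end{theorem}

\begin{proof}
A labelling is a certificate. For hardness we reduce from \textsc{Set Splitting}, which is NP-complete \citep{GJ}. It asks whether a finite set $V$ can be coloured with two colours so that every member of a given family $E$ of subsets meets both. We may assume that the members of $E$ are non-empty and cover $V$.

Use an input line $0$ and one line for each $e\in E$. In $G$, line $0$ feeds two neurons $a$ and $b$. For each $e$, a neuron $g_e$ is fed by $a$, $b$ and line $e$. In $H$, line $0$ feeds one neuron for each element of $V$. For each $e$, a neuron $h_e$ is fed by the elements of $e$ and by line $e$. The outputs are fed by all the $g_e$ and all the $h_e$, respectively.

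In any labelling, $g_e$ labels a neuron below $o_H$ that is reached by line $e$, and this must be $h_e$. So both $a$ and $b$ occur as labels in $e$, which gives a splitting. Conversely, a splitting gives a labelling in the same way.
\end{proof}

\section{A complete task for every architecture}\label{sec:proof}
Two implications of Theorem~\ref{thm:main} are easy. Suppose $H$ unfolds $G$, and take a dial cascade on $G$. Give every neuron labelled $g$ the dial and the maps of $g$, and give unlabelled neurons dials with one position. By (U2) and (U3), each copy can form the context of its original, so by induction on the step it always has the same position. With (U1) and Theorem~\ref{thm:dial}, this proves (i)$\Rightarrow$(ii). Also (ii)$\Rightarrow$(iii) is immediate once $f_G\in\Rep(G)$. It remains to construct $f_G$ and prove (iii)$\Rightarrow$(i).

\subsubsection*{Technical structure of the proof}
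The task makes each neuron of $G$ a counter, which the input can increment or round down. Each scale of rounding gives a group of input sequences that act reversibly on $H$. Using these groups, we define when a part of $H$ \emph{tracks} a neuron of $G$. We then prove two facts. A neuron adds at most one tracked neuron to those tracked upstream of it (Lemma~\ref{lem:excl}). Whatever a set of neurons tracks jointly, one of them tracks with only its own ancestors (Lemma~\ref{lem:local}). Each use of these facts moves us to a finer scale. Since we use them a number of times bounded in terms of $G$, one task serves for all $H$. The lemmas are proved in full in Appendix B.

\subsection{The task}
Put
\[
C=|G|\,2^{|G|},\qquad d_0=1,\qquad d_{i+1}=C(2C+d_i+1)+d_i,\qquad L=d_{2^{|G|}}.
\]
Choose distinct primes $q_0,\dots,q_L$. Let $Q_0=1$, $Q_{j+1}=q_jQ_j$ and $N=Q_{L+1}$. For $0\le j\le L$, let $X_j$ be the set of vectors $x=(x_g)$, indexed by the neurons of $G$, with entries in $Q_j\mathbb Z/N\mathbb Z$. Let $\lfloor x\rfloor_j$ be the result of rounding each entry down to a multiple of $Q_j$.

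Each line carries an idle symbol, a symbol $[g,\xi]$ with $g$ a neuron of $G$ and $\xi\in X_0$, or a rounding symbol $[j]$ with $1\le j\le L$. The state $x\in X_0$ starts at $0$. At each step all entries are updated simultaneously, as follows.
\begin{itemize}
\item If all lines of $\In(g)$ show $[g,\xi]$, and $x_u=\xi_u$ for all $u<g$, then $x_g$ increases by $1$.
\item If all lines of $\In(g)$ show $[j]$, then $x_g$ is rounded down to a multiple of $Q_j$.
\item Otherwise $x_g$ is unchanged.
\end{itemize}
The task $f_G$ is to report, at each step, the state at the start of that step. The description is itself a dial cascade on $G$, so $f_G\in\Rep(G)$.

Let $W_j$ be the group of permutations of $X_j$ that add to each $x_g$ a function of $(x_u)_{u<g}$. For $\xi\in X_j$, the \emph{move} $t^j_{g,\xi}\in W_j$ adds $Q_j$ to $x_g$ if $x_u=\xi_u$ for all $u<g$, and otherwise does nothing. Let $U^j_g$ be the subgroup of $W_j$ that changes only entries $x_{g'}$ with $g'\ge g$. It is normal, because it is the kernel of the action on the remaining entries. The moves generate $W_j$, and the moves $t^j_{g',\xi}$ with $g'\ge g$ generate $U^j_g$. To see this, change the entries one at a time, starting from the output.

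\subsection{Scales and tracking}
From now on, fix a dial cascade on $H$ that computes $f_G$, with look-back $k$. Its \emph{state} consists of the last $k$ letters and the last $k+1$ vectors of positions. Let $S$ be the finite set of reachable states, and let $Z$ be the semigroup of maps of $S$ induced by non-empty words.

For a down-set $D$ of $H$, let $s|D$ be the part of $s$ that concerns the neurons of $D$ and the lines that reach them. The effect of a letter on $s|D$ depends only on $s|D$ and on the symbols on those lines. Hence $Z$ acts on these restrictions. An element that fixes $s|D$ and $s|D'$ also fixes $s|(D\cup D')$.

The state $s$ determines the state $x(s)$ of the task, since $x(s)$ is the next output. Every element of $X_0$ is reachable. So each $z\in Z$ induces a map $\pi(z)$ of $X_0$ with $x(sz)=x(s)\pi(z)$, and $\pi$ is a homomorphism.

\begin{lemma}[Scales]\label{lem:scales}
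$Z$ contains groups $\Gamma_0,\dots,\Gamma_L$, whose identity elements satisfy $e_je_{j+1}=e_{j+1}e_j=e_{j+1}$, with the following properties.
\begin{enumerate}
\item[(a)] $\pi(e_j)=\lfloor\cdot\rfloor_j$, and restricting $\pi(\gamma)$ to $X_j$ gives a homomorphism $\pi_j:\Gamma_j\to W_j$. Moreover $e_0ae_0\in\Gamma_0$ for each letter $a$ without rounding symbols.
\item[(b)] For $\gamma\in\Gamma_j$, the element $\psi(\gamma)=e_{j+1}\gamma e_{j+1}$ lies in $\Gamma_{j+1}$. Its image under $\pi_{j+1}$ is $x\mapsto\lfloor x\pi_j(\gamma)\rfloor_{j+1}$.
\item[(c)] For a neuron $h$ and $s\in Se_j$, call
\[
\{\,s'|\dn h\ :\ s'\in Se_j,\ s'|\sdn h=s|\sdn h\,\}
\]
the \emph{$j$-fibre of $h$ over $s$}. The stabilizer of $s|\sdn h$ in $\Gamma_j$ acts on this fibre by powers of a single cycle through all its points. In particular, an element that fixes one point of the fibre fixes every point.
\end{enumerate}
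\end{lemma}

Part (c) is the only place where we use that the maps of $H$ are dial maps. We refer to $\pi_j(\gamma)$ as the \emph{image} of $\gamma$.

Note that $Se_{j+1}\subseteq Se_j$, and that $\Gamma_j$ permutes $Se_j$. A \emph{node of level $j$} is an orbit of $\Gamma_j$ on $Se_j$, tagged with $j$. Its \emph{children} are the nodes of level $j-1$ that meet it. Every node of positive level has a child. \emph{Descendants} are obtained by passing to children zero or more times.

\begin{definition}[Tracking]
Let $D$ be a down-set of $H$, $g$ a neuron of $G$, and $\nu$ a node of level $j$. We say that $D$ \emph{ignores} $g$ at $\nu$ if, for $s\in\nu$, the image of the stabilizer of $s|D$ in $\Gamma_j$ contains $U^j_g$. Otherwise $D$ \emph{tracks} $g$ at $\nu$. For $R\subseteq Se_j$, we say that $D$ is \emph{blind} to $g$ on $R$ at level $j$ if the image of the pointwise stabilizer of $R|D$ in $\Gamma_j$ contains $U^j_g$.
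\end{definition}

The choice of $s\in\nu$ does not matter, since $U_g^j$ is normal. Informally, $D$ ignores $g$ if the input can change $x_g$ at will and leave no trace in $D$. Let $E_g$ be the down-set of neurons $h$ of $H$ with $\In(g)\not\subseteq\In(h)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $D$ tracks $g$ at $\nu$, then it tracks every $g'\le g$ at every descendant of $\nu$.
\item[(b)] Every down-set contained in $E_g$ is blind to $g$ on $Se_j$, at every level $j$.
\item[(c)] The set of all neurons of $H$ tracks $o_G$ at every node.
\end{enumerate}
\end{lemma}

\subsection{Why coded memory does not help}
A dial can hold a combination such as $x+y$. But then adding $1$ to $x$ and subtracting $1$ from $y$ leaves no trace in it. By choosing whether or not this change produces a carry before the next rounding, we can alter the coarse part of $x$ alone, still without a trace. This is the idea of the next lemma.

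\begin{lemma}[Exclusion]\label{lem:excl}
Let $\nu'$ be a child of $\nu$, and let $g_1\neq g_2$. If $\sdn h$ ignores both $g_1$ and $g_2$ at $\nu'$, then $\dn h$ ignores at least one of them at $\nu$.
\end{lemma}

Now suppose that each of several neurons misses some way of making a move. Rounding is non-linear, and this lets us combine the different ways into one that all the neurons miss.

\begin{lemma}[Conjunction]\label{lem:conj}
Let $j<L$, $\xi\in X_{j+1}$ and $r\ge 1$. Suppose $z_1,\dots,z_r\in\Gamma_j$ all have image $t^j_{g,\xi}$. Then some $w\in\Gamma_{j+1}$ with image $t^{j+1}_{g,\xi}$ has the following property. Let $D$ be any down-set. Let $Y\subseteq(Se_j)|D$ be mapped into itself by $e_{j+1}$ and by every $z_i$, and be fixed pointwise by at least one $z_i$. Then $w$ fixes $Ye_{j+1}$ pointwise.
\end{lemma}

The lemma spends one level, however large $r$ is. Applying it twice for each layer of a down-set gives a bound that does not depend on the width of $H$.

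\begin{lemma}[Locality]\label{lem:local}
Suppose $D$ tracks $g$ at a node $\nu$ of level $b\ge2C$, and $D\setminus E_g$ contains no chain of more than $C$ neurons. Then, for some $h\in D\setminus E_g$, the set $\dn h$ tracks $g$ at a descendant of $\nu$ of level $b-2C$.
\end{lemma}

\subsection{Construction of the unfolding}
\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii)$\Rightarrow$(i)]
Let $\nu$ be a node of level at least $d$. Say that $h$ \emph{holds $g$ at $\nu$ to depth $d$} if $\dn h$ tracks $g$ at $\nu$, while $\sdn h$ ignores $g$ at all descendants at most $d$ levels below $\nu$. This notion has four properties.

\emph{(H1)} If $h$ holds $g$ at $\nu$ to depth $d$, then it holds $g$ to depth $d-i$ at every descendant $i\le d$ levels below $\nu$. Also $\In(g)\subseteq\In(h)$. These follow from Lemma~\ref{lem:basic}(a) and (b).

\emph{(H2)} At a given node, $h$ holds at most one $g$ to depth $1$. This is Lemma~\ref{lem:excl}.

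\emph{(H3)} If $h$ holds $g$ at $\nu$ to depth $1$ and $g'<g$, then $\sdn h$ tracks $g'$ at every child of $\nu$. Indeed, $\dn h$ tracks both $g$ and $g'$ at $\nu$, so by Lemma~\ref{lem:excl} the set $\sdn h$ cannot ignore both at a child.

\emph{(H4)} Suppose $D$ tracks $g$ at a node $\nu$ of level at least $C(2C+d)$, and $D\setminus E_g$ has no chain of more than $C$ neurons. Then some $h\in D$ holds $g$ to depth $d$ at a descendant at most $C(2C+d)-d$ levels below $\nu$. To see this, use Lemma~\ref{lem:local} to descend $2C$ levels, to a node where some $\dn h$ tracks $g$. If $h$ does not hold $g$ there to depth $d$, descend at most $d$ more levels to a node where $\sdn h$ tracks $g$, and repeat with $\sdn h$ in place of $D$. The neurons found form a chain in $D\setminus E_g$. If the $C$th round is reached, then $\sdn h\subseteq E_g$, so that round succeeds by Lemma~\ref{lem:basic}(b).

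We now maintain a current node and a list of \emph{requests} $(D,g)$, in each of which $D$ tracks $g$ at the current node. Start at any node of level $L$, with the single request consisting of all neurons of $H$ and $o_G$. This is allowed by Lemma~\ref{lem:basic}(c). Requests are processed one at a time.
\begin{itemize}
\item If $D\setminus E_g$ contains a chain of more than $C$ neurons, set the request aside.
\item Otherwise use (H4) to find $h\in D$ that holds $g$ at a descendant, and \emph{record} the pair $(h,g)$. Move to a child of that descendant, and add the requests $(\sdn h,g')$ for all $g'<g$.
\end{itemize}
The new requests are valid by (H3), and the old ones remain valid by Lemma~\ref{lem:basic}(a). Distinct requests correspond to distinct descending chains of $G$ that start at $o_G$, so there are at most $2^{|G|}$ requests in all.

We must check that the levels do not run out. Our invariant is that, after $2^{|G|}-i$ requests have been processed, the current level is at least $d_i$ and every recorded pair holds at the current node to depth $d_i$. This is true initially. To pass from $i+1$ to $i$, apply (H4) with $d=d_i+1$. Together with the move to a child, this descends at most $C(2C+d_i+1)=d_{i+1}-d_i$ levels. The invariant follows from (H1).

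At the end, all recorded pairs hold to depth $1$ at one node. By (H2) they define a labelling $\varphi(h)=g$, and by (H1) it satisfies (U2).

Next take each request $(D,g)$ that was set aside. Choose $|\dn g|$ unlabelled neurons from its long chain, and label them in increasing order by a linear extension of $\dn g$. Enough neurons are available, since all requests together use at most $|G|2^{|G|}=C$. These neurons lie outside $E_g$, so they satisfy (U2), and they satisfy (U3) among themselves.

Every request $(D,g)$ now has a neuron of $D$ labelled $g$. This gives (U3) for the recorded pairs, and shows that some neuron is labelled $o_G$. Finally, give $o_H$ the label $o_G$, replacing any label that it has. This preserves (U2) and (U3), because $o_H$ lies above every other neuron and is reached by every line. Hence $H$ unfolds $G$.
\end{proof}

\section{Limits to the constraints}\label{sec:limits}
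Neither added property is enough by itself. In particular, noise alone does not undo the collapse found by \citet{RB}.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] If monotone recovery is not required, every task performed by a feedforward network is performed by a single neuron.
\item[(b)] If only $0$-runs are considered, every task is performed by a network of two neurons with monotone recovery, whose output neuron fires at one of $|\Omega|$ fixed times in each frame.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Without monotone recovery, a neuron can write the state of any automaton into its own spike-train and read it back. Without jitter, it can append each letter to the digits of a spike time, much as in the construction of \citet{RB}, and this operation is monotone. The full proof is in Appendix B.
\end{proof}

\subsubsection*{Directions for further constraining the model}
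Theorem~\ref{thm:main} is qualitative. The task $f_G$ is enormous, and we place no bound on frame lengths, on the ratio of frame length to jitter, or on the number of peaks in a synaptic kernel. Bounds on these quantities may well separate architectures that are equivalent here, since a shortcut saves time. We also treat jitter in the worst case and ask for correctness on inputs of every length. Random noise with a small probability of error, adaptation that accumulates over several spikes, and recurrent wiring are not covered.

\section{Discussion}
We asked which properties of neurons make a wiring diagram matter, and how much it then matters. Under jitter and monotone recovery, each neuron keeps one dial, and no arrangement of other neurons can take over its work in coded form. A connectome therefore constrains computation through its entire reachability relation, and through nothing else. For each architecture there is one computation that is possible exactly in those architectures that unfold it.

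The result also indicates which physiological information is worth adding to a connectome. Within our model, knowing that dendrites sum linearly, that synapses are excitatory, or that potentials are smooth rules out no further task. Knowing how a neuron recovers from its own spikes makes the difference between an architecture that a single neuron can replace and one in which every neuron counts.

\section*{Appendix A: Relationship to some widely-used neuron models}
An SRM$_0$ neuron with finite windows has monotone recovery whenever its refractory kernel is non-decreasing. The signs and shapes of the synaptic kernels do not matter, and their sum may be passed through any dendritic non-linearity.

Consider next a Leaky Integrate-and-Fire neuron that is reset to its resting potential, and whose input never drives it below that potential. This is the case for excitatory currents and for shunting inhibition. Of two solutions started at the reset value, the later one starts no higher than the earlier one. It stays no higher, since solutions of a scalar differential equation do not cross. So the potential is non-decreasing in the age of the latest spike. As in \citet{RB}, one obtains finite windows by truncation, here by capping that age at $\rho$.

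Monotone recovery can fail under hyperpolarizing inhibition, because a reset may then raise the potential. It can also fail for bursting neurons and for neurons whose adaptation sums over several spikes.

\section*{Appendix B: Proofs}
\subsection*{Proof of Theorem~\ref{thm:dial}}
\paragraph{From networks to cascades.}
Suppose a network performs $f$ with frame length $T$ and jitter $\varepsilon$. Choose $\delta\le\varepsilon$ with $T/\delta$ an integer. Consider the \emph{grid run}, in which $s_i=\delta(\lfloor\theta_i/\delta\rfloor+1)$ for every spike. It is an $\varepsilon$-run.

Fix a neuron and an integer $J$ with $(J-1)\delta\ge\rho$. At a grid time $t$, let $y\in\{1,\dots,J\}$ be the age of its latest earlier spike, measured in units of $\delta$ and capped at $J$. Put $y=J$ if there is no such spike. The neuron fires at $t$ exactly when $P=\tau$ at some time in $[t-\delta,t)$ later than that spike. By monotone recovery, this condition has the form $y\ge y^*$, where $y^*\in\{1,\dots,J+1\}$ depends only on the presynaptic spikes in $(t-\delta-\Upsilon,t)$. The next value of $y$ is $1$ if $y\ge y^*$, and $\min(y+1,J)$ otherwise. Writing the value $1$ as $J+1$ shows that this is a dial map of $\mathbb Z/J\mathbb Z$.

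Let $x_v(n)$ be the value of $y$ for $v$ at the start of frame $n$, rotated so that $x_v(1)=0$. Frame $n$ applies a composition of dial maps to $x_v(n)$. This composition depends only on the presynaptic spikes in that frame and a bounded number of earlier frames. Those spikes and $x_v(n)$ also determine the spikes of $v$ in frame $n$. Spikes at negative times do not depend on the word, and the blanks in a context show where time $0$ lies. By induction along a topological order, all the presynaptic spikes needed are functions of $c_v(n)$ when $k$ is large enough. Applying the decoder to the output spikes gives a dial cascade that computes $f$.

\paragraph{From cascades to simple networks.}
Take a dial cascade on $G$ with look-back $k$. We let contexts whose current symbols are blank act as the identity.

\emph{Messages.} In each frame, every vertex sends a message from a finite set. A message of an input line is a symbol or a blank. A \emph{cue} of a neuron $v$ specifies one message of each presynaptic vertex for the current frame and for each of the $k$ preceding frames. A message of $v$ is a pair $(\kappa,x)$ consisting of a cue and a position. By induction, the actual message of $v$ in frame $n$ reveals the step-$n$ symbols on $\In(v)$ and the step-$n$ positions in $\dn v$. So the actual cue of $v$ determines $c_v(n)$. Assign to each cue the corresponding dial map, or any dial map if the cue is inconsistent.

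The code begins with $k|G|$ blank frames. Each neuron starts to send messages, at position $0$, in the first frame in which it has a complete cue. This happens no later than frame $1$.

\emph{Timetable.} Divide the frame into slots of length $4\alpha$, and hand them out to the vertices in topological order. An input line receives two slots. A neuron $v$ receives $3N_v$ consecutive slots, numbered from $0$. Choose a \emph{nominal time} $t(i,a,p)$ for each line $i$, message $a$ and slot $p$ of that line. Likewise choose $t(v,\kappa,p)$ for each neuron $v$, cue $\kappa$ and slot $p$ of that neuron. Each nominal time lies in the middle quarter of its slot. Choose them so that, together with $T$, they are linearly independent over $\mathbb Q$.

Line $i$ sends $a$ by firing at the two nominal times of $a$. These form the \emph{signature} of the message.

\emph{Firing rule.} Fix $v$ and write $M=N_v$. Give the slot $2M+x$ of the previous frame the number $x-M$. For a cue $\kappa$, let $F$ be the lift of its dial map with $0\le F(0)<M$. Define $\Phi_\kappa$ on $\{-M,\dots,2M-1\}$ by
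\[
\Phi_\kappa(x-M)=x,\quad \Phi_\kappa(x)=M+F(x),\quad \Phi_\kappa(M+x)=2M+\max\{x,F(0)\},
\]
for $0\le x<M$. Since $F(M-1)\le F(0)+M$, the map $\Phi_\kappa$ is non-decreasing, and $p<\Phi_\kappa(p)<3M$.

For each $p$ in the range of $\Phi_\kappa$, create a \emph{gate} at time $t(v,\kappa,p)$. Its \emph{deadline} is the end of slot $\max\Phi_\kappa^{-1}(p)$. We want $v$ to fire at a gate exactly when $\kappa$ is the actual cue and $v$ has not fired since the deadline. Under this rule, monotonicity of $\Phi_\kappa$ shows that a spike in slot $p<2M$ is followed by a spike in slot $\Phi_\kappa(p)$. A spike in a slot $p\ge2M$ is the last of its frame. A neuron that has never fired behaves as if it had fired in slot $-M$.

Thus a neuron that ended the previous frame in slot $2M+x$ fires first in slot $x$ and last in slot $2M+(F(x)\bmod M)$. It therefore follows the cascade. These two nominal times form the \emph{signature} of the message $(\kappa,x)$. Both occur in a frame exactly when that message is sent.

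\emph{Kernels.} Each cue of $v$ specifies the same number $r$ of signature spikes, and $r\ge2(k+1)$. Take $\tau=1$, $\rho=2T$ and $\Upsilon=(k+2)T$. Let $\eta$ be smooth and strictly increasing, with $\eta(\rho)=0$ and $\eta(3\alpha/2)\ge-1/r$. A gate with time $t$ and deadline $b$ has $3\alpha/2\le t-b<2T$. Give it the amplitude
\[
A=1-\eta(t-b)\in(1,1+1/r].
\]

Suppose $v$ is the $i$th vertex in the topological order, and put $\lambda=4^{i-1}\varepsilon$. Let $\beta$ be smooth, with values in $[0,1]$, equal to $1$ on $[-\lambda,\lambda]$ and to $0$ outside $(-2\lambda,2\lambda)$. Take each gate, with time $t$ and amplitude $A$, and each signature spike of its cue. If that spike belongs to the vertex $u$ and has nominal time $s$ relative to the current frame, add the bump
\[
(A/r)\,\beta\big(\,\cdot-(t-s)\big)
\]
to $K_u$. The total synaptic drive is bounded. So we can make $\eta$ negative enough on $(0,\alpha)$ to satisfy Axiom 1, without altering any amplitude.

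\emph{Verification.} We show by induction on $i$ that, for small $\varepsilon$, the $i$th vertex follows the firing rule in every $\varepsilon$-run, with each spike within $4^i\varepsilon$ of its nominal time. We take $\varepsilon$ so small that all these bounds are below $\alpha/2$. Then spikes stay at least $\alpha$ away from slot boundaries.

Suppose a presynaptic spike has nominal time $t'+nT$. Consider a bump made for the gate at $t$ and a signature time $t''-\ell T$, where $0\le\ell\le k$. The spike contributes through this bump only within $3\lambda$ of the \emph{centre}
\[
t+t'-t''+(n+\ell)T,
\]
and it contributes exactly $A/r$ at the centre. The possible centres form finitely many classes modulo $T$. So, for small $\varepsilon$, contributions with different centres do not overlap. By linear independence there are two cases.

If $t'\ne t''$, the centre determines the gate, $t'$, $t''$ and $n+\ell$. At most $k+1$ contributions share it, one for each $\ell$. They sum to at most $A/2<1$.

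If $t'=t''$, the centre is the time of the gate in some frame. The contributions there come from those signature spikes of its cue that are actually present. If one is missing, they sum to at most $A(r-1)/r<1$.

So $v$ can reach threshold only within $3\lambda$ of a gate of the actual cue. There the drive is at most $A$, and it equals $A$ at the gate time $t$. If $v$ has not fired since the deadline $b$, its potential reaches $1$ by time $t$. It then fires within $3\lambda+\varepsilon\le4^i\varepsilon$ of $t$. If it has fired since $b$, that spike is no earlier than $b+\alpha$. Its age stays below $t-b$ while the drive lasts, so the potential stays below $1$. In particular, $v$ fires at most once at each gate. This completes the induction.

Finally, for small $\varepsilon$, the first output spike of a frame identifies the message of $o_G$. The decoder returns the corresponding output of the cascade. \qed

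\subsection*{Proofs from Section~\ref{sec:proof}}
\begin{proof}[Proof of Lemma~\ref{lem:scales}]
We use a standard fact \citep{RS}. A finite semigroup $Z'$ has a unique minimal ideal, and for each idempotent $e$ in that ideal, $eZ'e$ is a group with identity $e$. Also, each element of $Z'$ has an idempotent power.

Let $Z_j$ be generated by the letters that contain no symbol $[i]$ with $i>j$. Let $e_0$ be an idempotent in the minimal ideal of $Z_0$. For $j\ge1$, let $r_j$ be the letter with $[j]$ on every line, and pick $z$ in the minimal ideal of $Z_j$. Let $e_j$ be the idempotent power of $e_{j-1}r_jzr_je_{j-1}$. Put $\Gamma_j=e_jZ_je_j$. These are groups, and their identities satisfy the stated relations.

(a) An element of $Z_j$ acts on each entry $x_g$ by a map that depends only on $(x_u)_{u<g}$ and commutes with adding $Q_j$. This holds for the generators and is preserved by composition. If such an element maps $X_j$ into $X_j$, it therefore acts there as an element of $W_j$. So $\pi(e_0)$ is an idempotent of $W_0$, and hence the identity. By induction, $e_{j-1}r_jzr_je_{j-1}$ acts as $\lfloor\cdot\rfloor_j$ followed by an element of $W_j$. Its idempotent power acts as $\lfloor\cdot\rfloor_j$. Every element of $\Gamma_j$ thus maps $X_j$ into itself, and (a) follows.

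(b) This follows from $\Gamma_j\subseteq Z_{j+1}$ and (a).

(c) Since $e_j$ is idempotent, it is induced by a word longer than $k$. So all states in $Se_j$ have the same last $k$ letters. Suppose two of them agree on $\sdn h$. Then any word gives $h$ the same sequence of contexts from both, and so applies the same dial map to the current position of $h$. If the current positions are equal too, then the states agree on $\dn h$ after the long word for $e_j$. That word fixes both states, so they agreed on $\dn h$ already.

The fibre is thus identified with a set $B$ of dial positions. An element of $\Gamma_j$ that fixes $s|\sdn h$ permutes $B$ by the restriction of a dial map. The lift of this map is a non-decreasing bijection of the preimage of $B$ in $\mathbb Z$. It therefore shifts the increasing enumeration of that preimage by a constant. So it acts on $B$ as a power of the cyclic successor.
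\end{proof}

We record two consequences of Lemma~\ref{lem:scales}(b). First, for $\xi\in X_{j+1}$ and any integer $b$,
\begin{equation}\label{eq:round}
\pi_j(\gamma)=(t^j_{g,\xi})^b\quad\Longrightarrow\quad \pi_{j+1}(\psi(\gamma))=(t^{j+1}_{g,\xi})^{\lfloor b/q_j\rfloor}.
\end{equation}
Second, for $s\in Se_{j+1}$ and $z,\gamma\in\Gamma_j$,
\begin{equation}\label{eq:sand}
z\text{ fixes }s|D\quad\Longrightarrow\quad \psi(z)\text{ and }\psi(z\gamma)\psi(\gamma)^{-1}\text{ fix }s|D.
\end{equation}
Indeed, $s\psi(z\gamma)=sz\gamma e_{j+1}$ and $s\psi(\gamma)=s\gamma e_{j+1}$ agree on $D$. The case $\gamma=e_j$ gives the claim for $\psi(z)$.

We also need an \emph{iterated difference}. Let $F$ assign a group element to each subset of $\{1,\dots,r\}$. For $r=0$ put $\Delta F=F(\emptyset)$. For $r\ge1$ put $\Delta F=(\Delta F^+)(\Delta F^-)^{-1}$, where $F^+(A)=F(A\cup\{r\})$ and $F^-(A)=F(A)$ for $A\subseteq\{1,\dots,r-1\}$. It has two properties.

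\emph{(D1)} Suppose all the $F(A)$ permute a set $Y$. Suppose also that, for some $i$, the elements $F(A)$ and $F(A\cup\{i\})$ agree on $Y$ for every $A$. Then $\Delta F$ fixes $Y$ pointwise. If $i=r$, this is because $\Delta F^+$ and $\Delta F^-$ agree on $Y$. Otherwise both fix $Y$ pointwise, by induction.

\emph{(D2)} If a homomorphism sends each $F(A)$ to a power $t^{c(A)}$ of one element $t$, then it sends $\Delta F$ to $t^c$, where $c=\sum_A(-1)^{r-|A|}c(A)$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Suppose $D$ ignores $g$ at a child, of level $j$, of some node. Take $s$ in both nodes. For $g''\ge g$ and $\xi\in X_{j+1}$, some $z$ that fixes $s|D$ has image $(t^j_{g'',\xi})^{q_j}$. By \eqref{eq:round} and \eqref{eq:sand}, $\psi(z)$ fixes $s|D$ and has image $t^{j+1}_{g'',\xi}$. So $D$ ignores $g$ at the parent. Hence tracking passes to descendants. It passes from $g$ to $g'\le g$ because $U^j_g\subseteq U^j_{g'}$.

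(b) It suffices to treat $E_g$. Fix $g'\ge g$ and $\xi\in X_0$. For $A\subseteq\In(g')$, let $a_A$ be the letter that shows $[g',\xi]$ on the lines of $A$ and is idle elsewhere. Put $F(A)=e_0a_Ae_0\in\Gamma_0$. Its image is $t^0_{g',\xi}$ if $A=\In(g')$, and the identity otherwise. By (D2), $\Delta F$ has image $t^0_{g',\xi}$.

For $i\in\In(g)\subseteq\In(g')$, let $D_i$ be the down-set of neurons not reached by line $i$. The elements $F(A)$ and $F(A\cup\{i\})$ agree on $(Se_0)|D_i$. By (D1), $\Delta F$ fixes this set pointwise. The sets $D_i$ have union $E_g$, so $E_g$ is blind to $g$ on $Se_0$. Blindness passes from level $j$ to level $j+1$ by applying $\psi$ as in (a).

(c) For $s\in Se_j$ we have $x(s)\in X_j$. The stabilizer of $s$ fixes $x(s)$, but the move $t^j_{o_G,x(s)}$ does not.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excl}]
Let $\nu'$ have level $j$, put $q=q_j$, and take $s\in\nu\cap\nu'$. Let $I$ and $I^+$ be the images of the stabilizers in $\Gamma_j$ of $s|\dn h$ and $s|\sdn h$, respectively. Let $I'$ be the image of the stabilizer of $s|\dn h$ in $\Gamma_{j+1}$. By Lemma~\ref{lem:scales}(c), $I$ is normal in $I^+$ with cyclic quotient. By hypothesis, $I^+$ contains $U^j_{g_1}$ and $U^j_{g_2}$.

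We first show that $t^{j+1}_{g,\xi}\in I'$ whenever $\xi\in X_{j+1}$ and $g>g_i$ for $i=1$ or $2$. Put $u=(t^j_{g,\xi})^q$, and let $\sigma$ add $Q_j$ to $x_{g_i}$ unconditionally. Both lie in $I^+$, so $u\sigma u^{-1}\sigma^{-1}\in I$. On $X_{j+1}$, the factor $u$ acts as $t^{j+1}_{g,\xi}$. Then $\sigma$ takes $x_{g_i}$ off the multiples of $Q_{j+1}$, so $u^{-1}$ does nothing. Thus the commutator acts on $X_{j+1}$ as $t^{j+1}_{g,\xi}$. The claim follows from \eqref{eq:sand} and Lemma~\ref{lem:scales}(b).

If $g_1<g_2$, this gives $U^{j+1}_{g_2}\subseteq I'$ and we are done. The case $g_2<g_1$ is the same. So suppose that $g_1$ and $g_2$ are incomparable, and that $\dn h$ tracks both at $\nu$. By the claim, there are $\xi_1,\xi_2\in X_{j+1}$ such that neither of the moves $\bar t_i=t^{j+1}_{g_i,\xi_i}$ lies in $I'$.

Put $t_i=t^j_{g_i,\xi_i}$. These two moves commute, and neither alters the condition of the other. Any two elements of a finite cyclic group satisfy a relation with coprime exponents. So $t_1^{a_1}t_2^{a_2}\in I$ for some coprime integers $a_1,a_2$. Without loss of generality, $q\nmid a_1$.

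Choose $z\in\Gamma_j$ that fixes $s|\dn h$ and has image $t_1^{a_1}t_2^{a_2}$. Choose $\gamma\in\Gamma_j$ with image $t_1^{q-1}$. Then $\psi(\gamma)$ has trivial image, by \eqref{eq:round}. By \eqref{eq:sand} and Lemma~\ref{lem:scales}(b), $I'$ contains both
\[
\bar t_1^{\,\lfloor a_1/q\rfloor}\,\bar t_2^{\,\lfloor a_2/q\rfloor}
\qquad\text{and}\qquad
\bar t_1^{\,\lfloor (a_1+q-1)/q\rfloor}\,\bar t_2^{\,\lfloor a_2/q\rfloor}.
\]
The exponents of $\bar t_1$ differ by one, so $\bar t_1\in I'$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conj}]
Put $q=q_j$. For $0\le b<q$ and $A\subseteq\{1,\dots,r\}$, define
\[
F_b(A)=\psi\Big(z_1^{\,b}\prod_{i\in A}z_i\Big),
\]
with the product taken in increasing order. Let $Y$ be as in the statement. Each $F_b(A)$ maps the finite set $Ye_{j+1}$ into itself, and so permutes it. If $z_i$ fixes $Y$ pointwise, then $F_b(A)$ and $F_b(A\cup\{i\})$ agree on $Ye_{j+1}$. By (D1), every $\Delta F_b$ fixes $Ye_{j+1}$ pointwise.

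By \eqref{eq:round} and (D2), $\Delta F_b$ has image $(t^{j+1}_{g,\xi})^{c(b)}$, where $c$ is the $r$th forward difference of the function $b\mapsto\lfloor b/q\rfloor$. The order of $t^{j+1}_{g,\xi}$ is $N/Q_{j+1}$. Let $p$ be a prime that divides this order, so that $p\ne q$.

The first difference is the indicator of a residue class modulo $q$. It is $q$-periodic and non-constant modulo $p$. Taking a difference preserves these two properties. Indeed, if the difference of a $q$-periodic function is a constant $c_0$ modulo $p$, then $qc_0\equiv0$, so $c_0\equiv0$ and the function is constant. Hence $p$ does not divide all of $c(0),\dots,c(q-1)$.

These numbers therefore generate the integers modulo $N/Q_{j+1}$. So some product $w$ of powers of the $\Delta F_b$ has image $t^{j+1}_{g,\xi}$. It does not depend on $D$ or $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $j\le b$, let $R_j$ be the union of the descendants of $\nu$ of level $j$. Then $R_b=\nu$ and $R_j=R_{j+1}\Gamma_j$. For $s\in R_{j+1}$ and $\gamma\in\Gamma_j$ we have $s\gamma e_{j+1}=s\psi(\gamma)\in R_{j+1}$. Hence $R_je_{j+1}=R_{j+1}$.

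Suppose the conclusion fails. By Lemma~\ref{lem:basic}(a) and (b), for every $h\in D$ the set $\dn h$ then ignores $g$ at every descendant of level at least $b-2C$. Define down-sets
\[
D_0=D\cap E_g,\qquad D_{i+1}=\{h\in D:\sdn h\subseteq D_i\}.
\]
The bound on chains gives $D_C=D$. We show by induction that $D_i$ is blind to $g$ on $R_j$ at level $j=b-2C+2i$. For $i=C$, this contradicts the assumption that $D$ tracks $g$ at $\nu$. For $i=0$ it is Lemma~\ref{lem:basic}(b).

Assume the claim for some $i<C$, and fix $g'\ge g$ and $\xi\in X_{j+2}$. Some $z\in\Gamma_j$ with image $t^j_{g',\xi}$ fixes $R_j|D_i$ pointwise. For each $h\in D_{i+1}$ and $s\in R_{j+2}$, some $z_{h,s}\in\Gamma_j$ with the same image fixes $s|\dn h$. Apply Lemma~\ref{lem:conj} to the pair $z,z_{h,s}$. This gives $w_{h,s}\in\Gamma_{j+1}$ with image $t^{j+1}_{g',\xi}$. We use its property for two sets $Y$.
\begin{itemize}
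\item The set $R_j|D_i$ is mapped into itself by $\Gamma_j$ and by $e_{j+1}$, and is fixed pointwise by $z$. So $w_{h,s}$ fixes $R_{j+1}|D_i$ pointwise.
\item The $j$-fibre of $h$ over $s$ is mapped into itself by $z$, $z_{h,s}$ and $e_{j+1}$, since all three fix $s|\sdn h$. It is fixed pointwise by $z_{h,s}$, by Lemma~\ref{lem:scales}(c). So $w_{h,s}$ fixes $s|\dn h$.
\end{itemize}

Now apply Lemma~\ref{lem:conj} at level $j+1$ to all the $w_{h,s}$ together. This gives $w\in\Gamma_{j+2}$ with image $t^{j+2}_{g',\xi}$. Fix $h$ and $s$, and consider the $(j+1)$-fibre of $h$ over $s$. Since $\sdn h\subseteq D_i$, every $w_{h',s'}$ fixes $s|\sdn h$, and so maps this fibre into itself. The same is true of $e_{j+2}$. By Lemma~\ref{lem:scales}(c), $w_{h,s}$ fixes the fibre pointwise. Hence $w$ fixes $s|\dn h$.

This holds for all $h$ and $s$, so $w$ fixes $R_{j+2}|D_{i+1}$ pointwise. The moves $t^{j+2}_{g',\xi}$ generate $U^{j+2}_g$, which completes the induction.
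\end{proof}

\subsection*{Proof of Theorem~\ref{thm:limits}}
In both parts, each line fires at offset $0$ in every frame, and again at an offset $\alpha,2\alpha,\dots$ that names its symbol. Take $T$ large, so that in particular all these offsets are below $T/4$. At offsets of $T/4$ or more, an input window of length $\Upsilon=T$ then reveals the current offset and the current symbols. Our neurons have $\rho=2T$. They have $P=0$ except where stated, and always $P=0$ at ages below $\alpha$.

(a) The grid run from the proof of Theorem~\ref{thm:dial} exists for any neurons. At the start of a frame, the spikes within the windows of all the neurons take finitely many values. Together with the later input, they determine the rest of the run. So the task is computed by a finite automaton, and we may assume that its output is a function of its new state. Number its states $0,1,\dots$.

Let one neuron receive all the lines. Set $P=\tau$ at offset $T/2$, and at offset $T/2+2\alpha(1+b)$. Here $b$ is the successor, under the current letter, of the state named by the neuron's second spike in the previous frame, or of the initial state if there is no such spike. To satisfy Axiom 2, also set $P=\tau$ at all offsets of at least $T/2$ when $x_0$ is empty. This causes no extra spike, since $x_0$ is not empty after the spike at offset $T/2$. For $\varepsilon=\alpha/4$, the second spike of each frame names the new state.

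(b) Identify the letters with the non-zero digits in some base $B$. The first neuron receives all the lines. If the current letter is $a$, set $P=\tau$ at offset $T/2+yT/8$ when both of the following hold:
\begin{itemize}
\item $a/B\le y<(a+1)/B$;
\item the neuron has not fired later than offset $T/2+(By-a)T/8$ of the previous frame.
\end{itemize}
This neuron has monotone recovery. In the $0$-run it fires once in frame $n$, with $y_n=(a_n+y_{n-1})/B$ and $y_0=0$. The digits of $y_n$ spell out the whole word read so far.

The second neuron receives the first neuron and one input line, and so can read $y_n$. Number the elements of $\Omega$ from $0$. Set $P=\tau$ at offset $3T/4+\alpha f(a_1\cdots a_n)$ whenever the age of the neuron's latest spike is at least $\alpha$. This neuron also has monotone recovery, and it fires at the required time. \qed

\begin{thebibliography}{99}
\bibitem[Ahlswede et al.(2000)]{ACLY} Ahlswede R, Cai N, Li SYR, Yeung RW (2000) Network information flow. IEEE Trans Inf Theory 46:1204--1216
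\bibitem[Bailey et al.(1983)]{BPRS} Bailey RA, Praeger CE, Rowley CA, Speed TP (1983) Generalized wreath products of permutation groups. Proc London Math Soc 47:69--82
\bibitem[Barrington et al.(1990)]{BST} Barrington DAM, Straubing H, Th\'erien D (1990) Non-uniform automata over groups. Inf Comput 89:109--132
\bibitem[Brette(2004)]{Bre} Brette R (2004) Dynamics of one-dimensional spiking neuron models. J Math Biol 48:38--56
\bibitem[Catarino and Higgins(1999)]{CH} Catarino PM, Higgins PM (1999) The monoid of orientation-preserving mappings on a chain. Semigroup Forum 58:190--206
\bibitem[Dehghani(2026)]{Deh} Dehghani N (2026) ``More is different'' in neural circuits: algebraic emergence of effective theories in canonical recurrent motifs of biological neuronal networks. arXiv:2608.30231
\bibitem[Demaine et al.(2014)]{Dem} Demaine ED, Demaine ML, Minsky YN, Mitchell JSB, Rivest RL, P\v{a}tra\c{s}cu M (2014) Picture-hanging puzzles. Theory Comput Syst 54:531--550
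\bibitem[Garey and Johnson(1979)]{GJ} Garey MR, Johnson DS (1979) Computers and Intractability. Freeman
\bibitem[Gerstner and Kistler(2002)]{GK} Gerstner W, Kistler WM (2002) Spiking Neuron Models. Cambridge University Press
\bibitem[Hopfield(1995)]{Hop} Hopfield JJ (1995) Pattern recognition computation using action potential timing for stimulus representation. Nature 376:33--36
\bibitem[Hundrieser et al.(2025)]{HTKS} Hundrieser S, Tuchel P, Kong I, Schmidt-Hieber J (2025) On the universal representation property of spiking neural networks. arXiv:2512.16872
\bibitem[Keener et al.(1981)]{KHR} Keener JP, Hoppensteadt FC, Rinzel J (1981) Integrate-and-fire models of nerve membrane response to oscillatory input. SIAM J Appl Math 41:503--517
\bibitem[Knorozova and Ronca(2023)]{KnR} Knorozova NA, Ronca A (2023) On the expressivity of recurrent neural cascades. arXiv:2312.09048
\bibitem[Krohn and Rhodes(1965)]{KR} Krohn K, Rhodes J (1965) Algebraic theory of machines I. Trans Amer Math Soc 116:450--464
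\bibitem[Maass and Orponen(1998)]{MO} Maass W, Orponen P (1998) On the effect of analog noise in discrete-time analog computations. Neural Comput 10:1071--1095
\bibitem[Ramaswamy(2019)]{R19} Ramaswamy V (2019) Hierarchies \& lower bounds in theoretical connectomics. bioRxiv 559260
\bibitem[Ramaswamy and Banerjee(2014)]{RB} Ramaswamy V, Banerjee A (2014) Connectomic constraints on computation in feedforward networks of spiking neurons. arXiv:1402.4579
\bibitem[Rhodes and Steinberg(2009)]{RS} Rhodes J, Steinberg B (2009) The $q$-theory of Finite Semigroups. Springer
\bibitem[Shakerinava et al.(2026)]{SKRC} Shakerinava M, Khavari B, Ravanbakhsh S, Chandar S (2026) The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959
\bibitem[Talpir and Schneidman(2026)]{TS} Talpir T, Schneidman E (2026) Identifying structural design principles shaping the computational abilities of recurrent neural networks. arXiv:2606.23874
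\end{thebibliography}
\end{document}
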